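# The State Cost of Timely Actuation: $\varepsilon^{-3/2}$ and $\varepsilon^{-5/2}$ Lower Bounds with Best Possible Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an actuator that spends one data packet and one energy unit per action, with independent Bernoulli arrivals of rates $\lambda_1$ and $\lambda_2$. Its average Age of Actuation (AoA) exceeds $1/(2\lambda)$, where $\lambda=\min\{\lambda_1,\lambda_2\}$. We ask how many states, counting buffer, battery and timer together, a randomized actuator without an external clock needs to come within a factor $1+\varepsilon$ of this floor. As $\varepsilon\to0$, it needs at least $(2\pi-o(1))\varepsilon^{-3/2}$ states, whatever the rates. If the rates are equal, it needs at least $(25\sqrt{15}\,\pi/18-o(1))\varepsilon^{-5/2}$. The classical bound for phase-type distributions gives only $1/\varepsilon$. Explicit actuators asymptotically attain the first bound when one rate is at most $\varepsilon/4$ times the other, and the second when the common rate is at most $\varepsilon/4$. When $\lambda_2\le\varepsilon\lambda_1/4$, the first bound is also tight for the Age of Actuated Information (AoAI). The proofs combine an exact decomposition of the AoA with the sharp Nash inequality.

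## I. Introduction

The AoA is the time since the last action. The AoAI is the time since the generation of the freshest packet acted upon. Nikkhah, Ephremides and Pappas [1] computed both averages for actuators that act at the first opportunity. Their energy harvesting actuator has three states: it holds a packet, an energy unit, or nothing. They observed that sending it fewer updates can lower its average AoA.

This effect can be read as timekeeping. An actuator that holds energy and waits for data uses the data arrivals as a crude timer, and the timer spaces out its actions. The gain is small. With data always available, the average AoA is $1/\lambda_2$. With $\lambda_1=3\lambda_2$ and small rates, it is about $0.97/\lambda_2$. Evenly spaced actions would give about $0.5/\lambda_2$.

In this paper we determine how far the effect can be pushed with $m$ states in place of three. The states must serve as both storage and timer, and we find the best asymptotic division between these uses. The exponent changes when data and energy are equally scarce.

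### A. Related Work

The AoA was introduced in [2] and the AoAI in [3], [1]. The recent work [4] minimizes the AoA for an actuator with a battery and no data buffer, and proves that an optimal policy has an age threshold. It does not bound the number of states needed for a given AoA.

For energy harvesting sensors, deliberate waiting is known to reduce the Age of Information (AoI) [5], and threshold policies are optimal for finite batteries [6], [7]. Wu, Yang and Wu [8] approach the floor within $O((\log B/B)^2)$, for battery size $B$, by adapting the update interval to the battery level. Our construction borrows this idea. The policies in [5]–[8] read an exact clock at no cost.

The cost of the clock is the subject of a second line of work. Aldous and Shepp [9] proved that the Erlang law is the least variable absorption time of a continuous-time chain with $m$ transient states. The discrete-time version [10] gives $\operatorname{Var}\tau\ge(\mathbb E\tau)^2/m-\mathbb E\tau$. See [11] for a recent application to counting processes. If $\tau$ is the time between actions, the average AoA is $\mathbb E[\tau(\tau+1)]/(2\mathbb E\tau)$ and $\mathbb E\tau\ge1/\lambda$, so these results give $m\ge1/\varepsilon$. This is the best earlier lower bound that we know of. Like [9], we use the martingale of the expected remaining time.

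Three further ideas come from elsewhere. Steering a stock at a strictly convex cost leads to square-root trade-offs [12]. For a diffusion, the quadratic steering cost is a Fisher information [13]. In an assembly system with equal input rates, the difference of the two stocks is a random walk that service cannot control [14].

### B. Contributions

- We split the excess AoA of every finite-state actuator exactly into a timer error, a steering error and a waste term.
- We raise the lower bound on the number of states from $1/\varepsilon$ to $(2\pi-o(1))\varepsilon^{-3/2}$ for all rates, and to $(25\sqrt{15}\,\pi/18-o(1))\varepsilon^{-5/2}$ for equal rates.
- We attain the first constant for widely separated rates and the second for small equal rates.

## II. System Model

Time is slotted. The indicators $\Lambda_1(n)$ and $\Lambda_2(n)$ of a data arrival and an energy arrival in slot $n$ are Bernoulli with means $\lambda_1,\lambda_2>0$. They are independent of each other and of the past. We write $\alpha(n)=1$ if there is an actuation in slot $n$, and $\alpha(n)=0$ otherwise.

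### A. Finite-State Actuators

**Definition 1.** An *$m$-state actuator* has $m$ states $s$, each with integer stocks $Q(s)\ge0$ of packets and $B(s)\ge0$ of energy. In slot $n$ it draws $(S(n),\alpha(n))$ from a distribution that depends only on $(S(n-1),\Lambda_1(n),\Lambda_2(n))$. The discarded amounts

$$
\begin{aligned}
L_1(n)&=Q(S(n-1))+\Lambda_1(n)-\alpha(n)-Q(S(n)),\\
L_2(n)&=B(S(n-1))+\Lambda_2(n)-\alpha(n)-B(S(n))
\end{aligned}
$$

must be nonnegative.

Random choices are free, but any timer must be part of the state. The case $B\equiv0$ is the controller of [1], whose permissions cannot be stored. The two single-buffer systems of [1] have $m=2$ and $m=3$.

We take $S(n)$ to be irreducible and stationary. This loses nothing, since a long-run average is a mixture of the averages on the recurrent classes, and each class is itself an actuator.

### B. Timeliness Metrics

The AoA is $A(n)=1$ if $\alpha(n)=1$, and $A(n)=A(n-1)+1$ otherwise. The AoAI is $AI(n)=\min\{AI(n-1)+1,I_p(n)\}$ if $\alpha(n)=1$, and $AI(n)=AI(n-1)+1$ otherwise. Here $I_p(n)$ is the age of the actuated packet, which is $1$ in its arrival slot. The averages satisfy $\overline{AI}\ge\bar A$ and $\overline{AI}\ge1/\lambda_1$.

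**Definition 2.** The *excess* of an actuator is $2\lambda\bar A-1$. For given rates, $M_A(\varepsilon)$ is the least number of states of an actuator with $\bar A\le(1+\varepsilon)/(2\lambda)$, or $\infty$ if there is none. We define $M_{AI}(\varepsilon)$ in the same way with $\overline{AI}$. Thus $M_{AI}\ge M_A$.

## III. Analytical Results

### A. Decomposition of the Excess

Let $\tau=\min\{n\ge1:\alpha(n)=1\}$ and define

$$
r(s)=\lambda\,\mathbb E[\tau\mid S(0)=s],\qquad R(n)=r(S(n)),\qquad D(n)=R(n-1)-(1-\alpha(n))R(n).
$$

Thus $R$ is the scaled expected time to the next action, and $D$ is its decrease in one slot.

**Theorem 1.** Every actuator with $\bar A<\infty$ satisfies

$$
2\lambda\bar A-1=e_c+e_s+e_w, \tag{1}
$$

where the timer error, the steering error and the waste are

$$
e_c=\frac{\mathbb E[D(n)^2]}{\lambda}\ge\lambda,\qquad e_s=\frac{\mathbb E[\alpha(n)(R(n)-1)^2]}{\lambda},\qquad e_w=1-\frac{\mathbb E[\alpha(n)]}{\lambda}\ge0 .
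$$

*Proof.* See Appendix A. ∎

### B. Lower Bounds

Let $c_1=2\pi$ and $c_2=25\sqrt{15}\,\pi/18\approx16.90$. In Theorems 2 and 3, $o(1)$ tends to zero with $\varepsilon$, uniformly over the stated rates.

**Theorem 2.** The following lower bounds hold.

(i) For all $\lambda_1,\lambda_2$, we have $M_{AI}(\varepsilon)\ge M_A(\varepsilon)\ge(c_1-o(1))\,\varepsilon^{-3/2}$.

(ii) For $\lambda_1=\lambda_2$, we have $M_A(\varepsilon)\ge(c_2-o(1))\,\varepsilon^{-5/2}$.

*Proof.* See Appendix B. ∎

### C. Matching Actuators

**Theorem 3.** The following upper bounds hold.

(i) If $\lambda_2\le\varepsilon\lambda_1/4$, then $M_A(\varepsilon)\le M_{AI}(\varepsilon)\le(c_1+o(1))\,\varepsilon^{-3/2}$. The actuator needs no data buffer.

(ii) If $\lambda_1\le\varepsilon\lambda_2/4$, then $M_A(\varepsilon)\le(c_1+o(1))\,\varepsilon^{-3/2}$. The actuator needs no battery, so it also works with a controller.

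(iii) If $\lambda_1=\lambda_2\le\varepsilon/4$, then $M_A(\varepsilon)\le(c_2+o(1))\,\varepsilon^{-5/2}$.

*Proof.* See Appendix C. ∎

Inverting these bounds gives the best performance for a given number of states.

**Corollary 1.** As $m\to\infty$, the infimum of the excess over all rates and all actuators with at most $m$ states is $(1+o(1))(2\pi/m)^{2/3}$. Over equal rates, it is $(1+o(1))(c_2/m)^{2/5}$.

**Remark 1.** The actuators in (i) and (ii) change state only when something arrives, as those of [1] do. They use the abundant resource as their clock.

**Remark 2.** Theorem 3 needs some restriction on the rates, because (1) gives $M_A(\varepsilon)=\infty$ for $\lambda>\varepsilon$. Parts (ii) and (iii) have no AoAI counterpart, because $\overline{AI}\ge1/\lambda$ there. For rates outside Theorem 3, we prove only the lower bounds.

## IV. The Relations between the Three Errors

### A. The Three-State Actuator

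With $\lambda_1=1$, the battery actuator of [1] has $r\equiv1$, so $(e_c,e_s,e_w)=(1,0,0)$. Now let $\lambda_1=3\lambda_2\to0$. The states $(Q,B)=(1,0),(0,0),(0,1)$ have limiting probabilities $9/13,3/13,1/13$ and values $r=1,13/12,1/3$. Hence

$$
(e_c,e_s,e_w)\to\tfrac1{156}(133,\,1,\,12),\qquad \lambda_2\bar A\to\tfrac{151}{156},
$$

in agreement with [1, Theorem 1(iii)]. The slower source wastes some energy, but it reduces the timer error by more.

### B. Actuators with Nearly the Fewest States

The exponents have a simple informal reading. A steering error of order $\varepsilon$ spreads the stock over about $\varepsilon^{-1/2}$ levels. A timer error of order $\varepsilon$ needs about $\varepsilon^{-1}$ states at each level. With equal rates, a waste of order $\varepsilon$ also spreads $Q-B$ over about $\varepsilon^{-1}$ values. The proof shows that the best division of the excess is unique.

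**Corollary 2.** Consider actuators whose excess $\varepsilon$ tends to zero. If $m\varepsilon^{3/2}\to c_1$, then $(e_c,e_s,e_w)/\varepsilon\to(2/3,1/3,0)$. If the rates are equal and $m\varepsilon^{5/2}\to c_2$, then $(e_c,e_s,e_w)/\varepsilon\to(2/5,1/5,2/5)$.

*Proof.* See Appendix B. ∎

## V. Numerical Results

Table I compares the leading terms of our bounds with the earlier bound. The last two columns omit the $o(1)$ corrections, so they are not guarantees at these values of $\varepsilon$.

**Table I.** Number of states for excess $\varepsilon$.

| $\varepsilon$ | $1/\varepsilon$, from [9], [10] | $c_1\varepsilon^{-3/2}$ | $c_2\varepsilon^{-5/2}$ (equal rates) |
|---|---|---|---|
| $10^{-1}$ | $10$ | $2.0\times10^2$ | $5.3\times10^3$ |
| $10^{-2}$ | $10^2$ | $6.3\times10^3$ | $1.7\times10^6$ |
| $10^{-3}$ | $10^3$ | $2.0\times10^5$ | $5.3\times10^8$ |

## VI. Conclusions

The gain from slower updates observed in [1] can be amplified to almost a factor of two. With $m$ states, however, the excess cannot decay faster than $(2\pi/m)^{2/3}$, or $(c_2/m)^{2/5}$ for equal rates, and both expressions are asymptotically attained for suitable rates. The exact asymptotics for a fixed ratio $\lambda_1/\lambda_2\neq1$, and for actuators that cannot randomize, remain open.

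## Appendix A: Proof of Theorem 1

The events $\{A(0)>j\}$ and $\{\tau>j\}$ each say that $j$ given consecutive slots contain no actuation. By stationarity, $\lambda\bar A=\lambda\mathbb E\tau=\mathbb ER$.

Let $\mathcal F_n$ be the history through slot $n$. Conditioning on the first slot gives

$$
\mathbb E[D(n)\mid\mathcal F_{n-1}]=\lambda. \tag{2}
$$

Take first and second moments in $(1-\alpha(n))R(n)=R(n-1)-D(n)$. By stationarity and (2),

$$
\mathbb E[\alpha R]=\lambda,\qquad \mathbb E[\alpha R^2]=2\lambda\mathbb ER-\mathbb ED^2 .
$$

Expanding the square in $e_s$ and using the first identity gives $\mathbb E[\alpha R^2]=\lambda(1+e_s+e_w)$. Therefore

$$
2\,\mathbb ER-1=e_c+e_s+e_w, \tag{3}
$$

which proves (1). Jensen's inequality gives $e_c\ge\lambda$. For a resource $i$ of rate $\lambda$, stationarity of its stock gives $\lambda e_w=\mathbb EL_i\ge0$. ∎

Identity (3) used only (2) and the stationarity and boundedness of $(R,\alpha)$. We use it in this generality in Appendix C.

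## Appendix B: Proof of Theorem 2 and Corollary 2

For part (i), let $k=1$ and let $Y(n)$ be the stock of a resource of rate $\lambda$. For part (ii), let $k=2$ and let $Y(n)$ be the pair of stocks. With $\Lambda$ and $L$ the corresponding vectors,

$$
Y(n)=Y(n-1)+\Lambda(n)-\alpha(n)\mathbf 1-L(n).
$$

Consider any sequence of rates and actuators whose excess, denoted by $\varepsilon$ in this appendix, tends to zero while $m\varepsilon^{k+1/2}$ stays bounded. We prove that

$$
\liminf\; k\,m\,e_c\,e_s^{1/2}\,e_w^{\,k-1}\ \ge\ \frac{4\pi}{3\sqrt3}, \tag{4}
$$

where the factor $e_w^{k-1}$ is absent for $k=1$. By (1) and the weighted AM–GM inequality,

$$
e_ce_s^{1/2}\le\frac{2\varepsilon^{3/2}}{3\sqrt3},\qquad 2e_ce_s^{1/2}e_w\le\frac{8\varepsilon^{5/2}}{25\sqrt5},
$$

with equality only at the proportions in Corollary 2. A failure of Theorem 2 would supply a sequence violating (4), so (4) implies both results.

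We assume $\varepsilon\le1/2$ and put $\eta=\varepsilon^{1/4}$. Recall that $\lambda\le\varepsilon$. The letter $C$ denotes absolute constants.

### A. One Actuation Cycle

Write $\Pr^\circ$ and $\mathbb E^\circ$ for conditioning on $\alpha(0)=1$. We use two standard facts about return times of stationary sequences. Under $\Pr^\circ$, the vectors $Y(0)$ and $Y(\tau)$ have the same law, which we call $p$. Also, $\mathbb E^\circ\sum_{n=1}^\tau X(n)=\mathbb EX(1)/\mathbb E\alpha$ for any nonnegative sequence $X$ that is jointly stationary with the system.

With $W=\sum_{n=1}^\tau L(n)$, it follows that

$$
\mathbb E^\circ\sum_{n=1}^\tau D(n)^2=\frac{e_c}{1-e_w},\qquad \mathbb E^\circ(R(0)-1)^2=\frac{e_s}{1-e_w},\qquad \mathbb E^\circ|W|\le C\varepsilon. \tag{5}
$$

For $0\le n\le\tau$, let $\tilde R(n)=R(0)-\sum_{j=1}^nD(j)$. This equals $R(n)$ for $n<\tau$ and $0$ for $n=\tau$. Apply Doob's $L^2$ inequality to the martingale $\sum_{j=1}^{n\wedge\tau}(D(j)-\lambda)$. By (5),

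$$
\Xi:=\max_{0\le n\le\tau}|\tilde R(n)-1+\lambda n|\quad\text{satisfies}\quad \mathbb E^\circ\Xi^2\le18\varepsilon. \tag{6}
$$

In particular, $|\lambda\tau-1|\le\Xi$.

Let $N(n)=\sum_{j=1}^n\Lambda(j)$ and $n_0=\lfloor1/\lambda\rfloor$. Put $\xi=N(n_0)-\mathbf1$ and $G=N(\tau)-N(n_0)$. Then

$$
Y(\tau)=Y(0)+\xi+G-W. \tag{7}
$$

The vector $\xi$ is independent of $\mathcal F_0$, with $\mathbb E\xi\xi^{\mathsf T}=\mathrm{Id}+O(\varepsilon)$ and $\mathbb E|\xi|^3\le C$. Since $\tau$ is a stopping time, Wald's identities give

$$
\mathbb E^\circ|G_i|=\lambda\mathbb E^\circ|\tau-n_0|,\qquad \mathbb E^\circ\big(G_i-\lambda(\tau-n_0)\big)^2\le\lambda\mathbb E^\circ|\tau-n_0|,
$$

and $\mathbb E^\circ[N(\tau)\mid\mathcal F_0]=R(0)\mathbf 1$. Together with (6), these yield

$$
\mathbb E^\circ|G|+\mathbb E^\circ|G|^2\le C\sqrt\varepsilon,\qquad \mathbb E^\circ[\xi+G\mid\mathcal F_0]=(R(0)-1)\mathbf1. \tag{8}
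$$

### B. The Law of the Stock Is Smooth

Let $\mu$ be the stationary law of $Y(n)$.

**Lemma 1.** For $v\in\mathbb Z^k$, we have $\|p-p(\cdot-v)\|_1\le C(|v|\sqrt\varepsilon)^{1/2}$. Under $\Pr^\circ$, the law of $Y(0)+N(n)$ is within $C\eta$ of $p$ in $\ell^1$ for every $0\le n\le1/\lambda$. Moreover, $\|\mu-p\|_1\le C\eta$.

*Proof.* Let $\rho_j$ be the law of a sum of $j\ge0$ independent copies of $\xi$. Its coordinates are independent shifted binomials, which are unimodal with largest atom at most $C/\sqrt{j+1}$. Hence $\|\rho_j-\rho_j(\cdot-v)\|_1\le C|v|/\sqrt{j+1}$.

For $|f|\le1$, the function $f_j(y)=\sum_v\rho_j(v)f(y+v)$ is therefore $C/\sqrt{j+1}$-Lipschitz. By (5), (7) and (8),

$$
|\mathbb E^\circ f_{j+1}(Y(0))-\mathbb E^\circ f_j(Y(0))|=|\mathbb E^\circ f_j(Y(0)+\xi)-\mathbb E^\circ f_j(Y(\tau))|\le\frac{C\sqrt\varepsilon}{\sqrt{j+1}}.
$$

Summing gives $\|p-p*\rho_j\|_1\le C\sqrt{j\varepsilon}$. Thus $\|p-p(\cdot-v)\|_1\le C\sqrt{j\varepsilon}+C|v|/\sqrt{j+1}$, and $j=\lceil|v|/\sqrt\varepsilon\rceil$ proves the first claim. The second follows by averaging over $v=N(n)$, which is independent of $Y(0)$ and has $\mathbb E|N(n)|\le k$.

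The event $\mathcal E=\{\Xi<\eta,\ W=0\}$ has $\Pr^\circ(\mathcal E^c)\le C\eta$. On it, $\tau>(1-\eta)/\lambda$ and $Y(n)=Y(0)+N(n)$ for $n<\tau$. The cycle formula then gives

$$
\mu(y)\ge\lambda(1-e_w)\sum_{0\le n\le(1-\eta)/\lambda}{\Pr}^\circ(\mathcal E,\ Y(0)+N(n)=y).
$$

By the second claim, $\sum_y(p(y)-\mu(y))_+\le C\eta$. This proves the third claim. ∎

### C. Counting the Timer States

**Lemma 2.** There is a function $\nu\ge0$ on $\mathbb Z^k$ such that

$$
\sum_y(\mu(y)-\nu(y))_+\le C\eta,\qquad \Big(\sum_y\sqrt{\nu(y)}\Big)^2\le(1+o(1))\,m\,e_c .
$$

*Proof.* Call slot $n$ *quiet* if $\Lambda(n)=L(n)=0$. For $t\ge0$, define

$$
\nu(y,t)=\mathbb E^\circ\,\#\{1\le n\le\tau:\ n\text{ is quiet},\ Y(n-1)=y,\ \tilde R(n)\le t<\tilde R(n-1)\}.
$$

For each $y$, mark the point $0$ and the values $r(s)$ of the states with stock $y$. Call the interval $[a,b)$ between consecutive marks a *cell*. Over all $y$ there are at most $m$ cells.

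In a quiet slot $n\le\tau$ that starts at stock $y$, both $\tilde R(n-1)$ and $\tilde R(n)$ are marks for $y$. Hence $\nu(y,\cdot)$ has a constant value $\nu_J$ on each cell $J$ and vanishes outside the cells. Also, $D(n)^2$ is at least the sum of the squared lengths of the cells crossed. By Cauchy–Schwarz and (5),

$$
\int_0^\infty\sum_y\sqrt{\nu(y,t)}\,dt=\sum_J\sqrt{\nu_J}\,|J|\le\Big(m\sum_J\nu_J|J|^2\Big)^{1/2}\le\Big(\frac{m\,e_c}{1-e_w}\Big)^{1/2}.
$$

So some $t\in(0,1-\eta)$ makes $\nu=\nu(\cdot,t)$ satisfy the second claim.

For this $t$, put $n_t=\lfloor(1-t-\eta)/\lambda\rfloor$. Let $\mathcal E_t$ be the event that $\mathcal E$ holds and that $\Lambda(n)=0$ for $n_t<n\le n_t+4\eta/\lambda$. Then $\Pr^\circ(\mathcal E_t^c)\le C\eta$.

On $\mathcal E_t$ we have $\tilde R(0)>t$. Since $\Xi<\eta$, the first $n$ with $\tilde R(n)\le t$ satisfies $1-t-\eta<\lambda n<1-t+\eta+\lambda$. It therefore lies in the window above. This slot is quiet and starts at stock $Y(0)+N(n_t)$. Thus

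$$
\nu(y,t)\ge{\Pr}^\circ(\mathcal E_t,\ Y(0)+N(n_t)=y),
$$

and Lemma 1 gives the first claim. ∎

### D. The Steering Error

Fix a small $\theta>0$. Until the last step of this appendix, $O(\cdot)$ and $o(1)$ may depend on $\theta$. On $\mathbb R^k$, define

$$
K(x)=\prod_{i=1}^k\frac{\operatorname{sech}(x_i/\theta)}{\pi\theta},\qquad \varphi(x)=\sum_y\mu(y)K(x-\sqrt\varepsilon\,y),\qquad \psi=\sqrt\varphi,\qquad \partial=\sum_{i=1}^k\partial_i .
$$

Both $K$ and $\varphi$ are probability densities.

**Lemma 3.** $\|\partial\psi\|_2\le k\sqrt{e_s/\varepsilon}+o(1)$.

*Proof.* Since $|\nabla K|\le CK/\theta$, we have $|\nabla\log\varphi|\le C/\theta$. Hence the first three derivatives of $\Phi=K*\log\varphi$ are bounded in terms of $\theta$ alone.

Let $X=\sqrt\varepsilon\,Y(0)$. We expand the identity $\mathbb E^\circ\Phi(\sqrt\varepsilon\,Y(\tau))=\mathbb E^\circ\Phi(X)$ using (7). Dropping $W$ costs $O(\varepsilon^{3/2})$. Taylor's formula, applied first to the increment $G$ and then to $\xi$, gives

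$$
\begin{aligned}
\Phi(X+\sqrt\varepsilon(\xi+G))-\Phi(X)={}&\sqrt\varepsilon\,\nabla\Phi(X)\cdot(\xi+G)+\tfrac\varepsilon2\,\xi^{\mathsf T}\nabla^2\Phi(X)\xi\\
&+O\big(\varepsilon|G|(|\xi|+|G|)+\varepsilon^{3/2}|\xi|^3\big).
\end{aligned}
$$

Taking expectations and using (8), we obtain

$$
-\tfrac12\,\mathbb E^\circ\Delta\Phi(X)=\varepsilon^{-1/2}\,\mathbb E^\circ[(R(0)-1)\,\partial\Phi(X)]+O(\eta). \tag{9}
$$

Since $K$ is even, we have

$$
\sum_y\mu(y)\Delta\Phi(\sqrt\varepsilon y)=-\int\frac{|\nabla\varphi|^2}{\varphi}\le-\frac4k\|\partial\psi\|_2^2 .
$$

Jensen's inequality gives

$$
\sum_y\mu(y)\,\big(\partial\Phi(\sqrt\varepsilon y)\big)^2\le\int\frac{(\partial\varphi)^2}{\varphi}=4\|\partial\psi\|_2^2 .
$$

By Lemma 1, replacing $\mu$ by $p$ changes these two sums by $O(\eta)$. Cauchy–Schwarz in (9), together with (5), now yields

$$
\frac2k\|\partial\psi\|_2^2\le2\Big(\frac{e_s}{\varepsilon(1-e_w)}\Big)^{1/2}\|\partial\psi\|_2+o(1).
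$$

Solving this quadratic inequality proves the lemma. ∎

### E. The Waste at Equal Rates

**Lemma 4.** For $k=2$, we have $\kappa:=\sup_u\int\varphi(u+t,t)\,dt\le(1+o(1))\,e_w/\sqrt\varepsilon$.

*Proof.* Actuations do not change $Z=Q-B$. Arrivals move it by $+1$ or $-1$, each with probability $\lambda(1-\lambda)$. For an integer $z$, arrivals therefore raise $\mathbb E|Z-z|$ by $2\lambda(1-\lambda)\Pr(Z=z)$ per slot. Discards lower it by at most $\mathbb E[L_1+L_2]=2\lambda e_w$. Stationarity gives $\Pr(Z=z)\le e_w/(1-\lambda)$.

The integral in the lemma equals $\sum_z\Pr(Z=z)K_2(u-\sqrt\varepsilon z)$, where $K_2$ is the density of $x_1-x_2$ under $K$. Finally, $\sqrt\varepsilon\sum_zK_2(u-\sqrt\varepsilon z)\le1+\sqrt\varepsilon\|K_2'\|_1$. ∎

### F. Completion of the Proof

The sharp one-dimensional Nash inequality [15], also stated in [16], is

$$
\|g\|_2^3\le c_N\,\|g'\|_2\,\|g\|_1^2\quad\text{for }g\in H^1(\mathbb R)\cap L^1(\mathbb R),\qquad c_N=\frac{3\sqrt3}{4\pi}. \tag{10}
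$$

For $f$ on $\mathbb Z^k$, write $f^\sharp(x)=\varepsilon^{-k/2}f(\lfloor x/\sqrt\varepsilon\rfloor)$. We have $\|\varphi-K*\mu^\sharp\|_1=O(\sqrt\varepsilon)$. By Lemma 1, $\|\mu^\sharp-\mu^\sharp(\cdot-v)\|_1\le C(|v|^{1/2}+\eta)$ for all $v\in\mathbb R^k$. Averaging against $K$ gives $\|\varphi-\mu^\sharp\|_1\le C\sqrt\theta+o(1)$.

By Lemma 2, for small $\varepsilon$,

$$
\int(\varphi-\nu^\sharp)_+\le\gamma:=C\sqrt\theta,\qquad H:=\int\sqrt{\nu^\sharp},\qquad H^2\le(1+o(1))\,\varepsilon^{k/2}m\,e_c .
$$

Take $\theta$ so small that $\gamma<1/9$. Then $H>0$. Put $\beta=\sqrt\gamma/H$ and $g=(\psi-\beta)_+$, so that $\|\partial g\|_2\le\|\partial\psi\|_2$.

The inequalities $(a-\beta)_+\le a_+^2/(4\beta)$ and $(\psi-\sqrt{\nu^\sharp})_+^2\le(\varphi-\nu^\sharp)_+$ give

$$
\|g\|_1\le H+\gamma/(4\beta)\le(1+\sqrt\gamma)H .
$$

The function $\chi(a)=a-(\sqrt a-\beta)_+^2$ is increasing, $1$-Lipschitz and at most $2\beta\sqrt a$. Hence

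$$
1-\|g\|_2^2=\int\chi(\varphi)\le\int\chi(\nu^\sharp)+\gamma\le2\beta H+\gamma\le3\sqrt\gamma .
$$

For $k=1$, apply (10) to $g$. For $k=2$, apply it to each $g_u(t)=g(u+t,t)$. Since $\|g_u\|_2^2\le\kappa$, this gives

$$
\|g_u\|_2^2\le(\kappa c_N)^{2/5}\|g_u'\|_2^{2/5}\|g_u\|_1^{4/5}.
$$

Integrating over $u$ with Hölder's inequality yields $\|g\|_2^5\le\kappa c_N\|\partial g\|_2\|g\|_1^2$.

Now insert Lemma 3, Lemma 4 if $k=2$, and the bounds on $g$ and $H$. Since $m\varepsilon^{k+1/2}$ is bounded, both cases give

$$
(1-3\sqrt\gamma)^{k+1/2}\le c_N(1+\sqrt\gamma)^2\,k\,m\,e_c\,e_s^{1/2}e_w^{\,k-1}+o(1).
$$

Letting $\varepsilon\to0$ and then $\theta\to0$ proves (4). ∎

## Appendix C: Proof of Theorem 3

Let $k=1$ for part (i) and $k=2$ for part (iii). Part (ii) follows from the AoA statement in (i) by exchanging the resources.

We first assume only that $\lambda_2\le2\varepsilon\lambda_1/7$ for $k=1$, or $\lambda_1=\lambda_2\le2\varepsilon/7$ for $k=2$. Under this assumption we construct an actuator with excess at most $(1+o(1))\varepsilon$.

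### A. The Actuator

Let $(a_c,a_s,a_w)$ be $(2/3,1/3,0)$ for $k=1$ and $(2/5,1/5,2/5)$ for $k=2$. Convolve $(1+\cos x)\mathbf 1_{\{|x|\le\pi\}}$, which is an extremal of (10), with $e^{-|x|/\theta}$. Let $\psi$ be the result, normalized so that $\|\psi\|_2=1$.

The function $\psi$ is positive and $C^2$. The function $u=\psi'/\psi$ is bounded and Lipschitz, and equals $-\operatorname{sgn}(x)/\theta$ for $|x|>\pi$. As $\theta\to0$,

$$
\|\psi'\|_2^2\to\tfrac13,\qquad\|\psi\|_1^2\to\tfrac{4\pi}3,\qquad\|\psi\|_\infty\|\psi\|_1\to\tfrac43. \tag{11}
$$

Fix a small $\theta$. Below, constants and $o(1)$ terms may depend on $\theta$, but not on the rates. Put

$$
\omega=\frac{k\sqrt{a_s\varepsilon}}{\|\psi'\|_2},\qquad \ell=\lceil\varepsilon^{-3/5}\rceil,\qquad t(y)=1+\frac{\omega\,u(\omega y)}k,\qquad j(y)=\Big\lceil\frac{\|\psi\|_1\psi(\omega y)}{a_c\varepsilon}+\varepsilon^{-2/3}\Big\rceil .
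$$

Let $\mathcal T(y)$ consist of $j(y)+1$ equally spaced points from $\varepsilon$ to $1+\omega\|u\|_\infty/k$. By (11), for small $\theta$ and $\varepsilon$, their spacing satisfies

$$
\frac{2\varepsilon}7\le\delta(y)\le\min\Big\{2\varepsilon^{2/3},\ \frac{(1+o(1))\,a_c\varepsilon}{\|\psi\|_1\psi(\omega y)}\Big\}. \tag{12}
$$

The state contains a level $y\in[-\ell,\ell]$ and a timer value $T\in\mathcal T(y)$.

- For $k=1$, the level is $y=B-\ell$, and $Q\equiv0$.
- For $k=2$, put $z_1=\lceil1/(2a_w\varepsilon)\rceil$ and $z_2=z_1+\lceil\varepsilon^{-7/8}\rceil$. The level is $y=(Q+B)/2-\ell-z_2$. The state also contains $z=Q-B\in[-z_2,z_2]$.

Each slot has four steps.

1. **Count down.** Let $T^-$ be the next lower point of $\mathcal T(y)\cup\{0\}$. Move $T$ to $T^-$ with probability $\lambda/(T-T^-)$. For $k=2$, use an independent coin. For $k=1$, move only when a packet arrives, with conditional probability $\lambda/(\lambda_1(T-T^-))$. These probabilities are at most one by (12).
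2. **Act.** If $T=0$, the timer *expires*. If also $y\ge-\ell+1$, actuate, which lowers $y$ by one. Otherwise the action is *skipped*. After any expiry, set $T=t(y)$ at the current level.
3. **Store.** Each accepted arrival of one of the $k$ stored resources raises $y$ by $1/k$. For $k=1$, accept all energy. For $k=2$, a lone arrival that would increase $|z|$ is discarded with probability $\varepsilon^{3/4}$ if $z_1\le|z|<z_2$, and with probability one if $|z|=z_2$. All other arrivals are accepted. If now $y>\ell$, there is an *overflow*: discard one unit of each stored resource.
4. **Round.** Round $T$ at random, without bias, to a neighboring point of $\mathcal T(y)$. A point already in $\mathcal T(y)$ stays fixed.

For $k=1$, every actuation uses a packet from the current slot, so $\overline{AI}=\bar A$.

For each $z$, the level ranges over a translate of the integers within $[-\ell,\ell]$. Since $\ell\varepsilon^{-2/3}=o(\varepsilon^{-3/2})$, a Riemann sum shows that the number of states is

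$$
m=(1+o(1))\,\frac{\|\psi\|_1^2\,\|\psi'\|_2}{k\,a_c\,a_s^{1/2}\,a_w^{\,k-1}}\;\varepsilon^{-k-1/2}, \tag{13}
$$

where $a_w^{k-1}$ is absent for $k=1$. By (11), the fraction tends to $c_k$ as $\theta\to0$.

We analyze any recurrent class in stationarity. Filling the stocks one after the other from an empty start would add only $O(1/\varepsilon)$ states.

### B. The Stationary Law

For $k=2$, the variable $z$ is a birth–death chain on its own. Its stationary probabilities are constant on $|z|\le z_1$ and fall by the factor $1-\varepsilon^{3/4}$ at each further step. Thus

$$
\Pr(|z|=z_2)\le2e^{-\varepsilon^{-1/8}}. \tag{14}
$$

By telescoping, the rate at which lone arrivals of each resource are discarded is $\lambda(1-\lambda)\Pr(z=0)\le\lambda a_w\varepsilon$.

For either $k$, let $V=y+T/t(y)$ and $x=\omega V$. Then $x=\omega y+O(\omega)$. An actuation in step 2 leaves $V$ unchanged, and $t$ is $O(\omega^2)$-Lipschitz. So the change of $V$ in one slot is $U+\mathbf 1_{\rm skip}-\mathbf 1_{\rm overflow}$, where

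$$
U=h-\frac{D_0}{t(y)}+O(\omega^2)\mathbf 1_{\{h\ne0\}}+\frac{\zeta}{t(y')} .
$$

Here $h$ is the level increase from accepted arrivals, $D_0$ is the decrease in step 1, $\zeta$ is the rounding error, and $y'$ is the new level.

Given the initial state, $D_0$ has mean $\lambda$ and second moment $o(\lambda)$. The error $\zeta$ has mean zero given steps 1–3. It is nonzero with probability at most $\lambda/\varepsilon+2\lambda$, so its second moment is $O(\lambda\varepsilon^{1/3})$ by (12). Hence, uniformly over the states other than those with $|z|=z_2$,

$$
\mathbb E[U\mid S]=\lambda\omega\big(u(x)/k+o(1)\big),\qquad\mathbb E[U^2\mid S]=\lambda\big(1/k+o(1)\big). \tag{15}
$$

In the excepted states, both moments are $O(\lambda)$. In all states, $U$ is bounded.

Let $\mathcal GF=F''/2+uF'$ and $w(x)=\cosh(3x/(2\theta))$. Let $F$ be $w$ or a smooth function with compact support. Taylor's formula and (15) give

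$$
\mathbb E[F(x+\omega U)-F(x)]=\frac{\lambda\omega^2}{k}\big(\mathbb E\,\mathcal GF(x)+o(1)\,\mathbb Ew(x)\big). \tag{16}
$$

The excepted states contribute $o(\lambda\omega^2)$, by (14) and the bound $w(x)\le\exp(O(\varepsilon^{-1/10}))$.

Skips and overflows move $V$ toward zero, so they can only lower $w$. By stationarity, the left side of (16) is therefore nonnegative for $F=w$. For $|x|>\pi$,

$$
\mathcal Gw=\frac{9}{8\theta^2}\cosh\frac{3x}{2\theta}-\frac{3}{2\theta^2}\Big|\sinh\frac{3x}{2\theta}\Big| .
$$

Hence $\mathcal Gw\le b_1-b_2w$ on $\mathbb R$ for some constants $b_1,b_2>0$. It follows that $\mathbb Ew(x)=O(1)$, and the laws of $x$ are tight.

If $F$ has compact support, skips and overflows do not affect it for small $\varepsilon$, because $\omega\ell\to\infty$. So $\mathbb E\,\mathcal GF(x)\to0$. Every weak limit $f$ of the laws of $x$ thus solves $f'/2-uf=b$ in the sense of distributions, for some constant $b$. Equivalently, $(f/\psi^2)'=2b/\psi^2$. Since $f\ge0$ and $\int\psi^{-2}$ diverges at both ends, $b=0$ and $f=\psi^2$.

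The bound $1/\psi=O(w^{2/3})$ gives uniform integrability. Together with Markov's inequality for $w$, we conclude that

$$
\mathbb E\frac1{\psi(\omega y)}\to\|\psi\|_1,\qquad\mathbb E\,u(\omega y)^2\to\|\psi'\|_2^2,\qquad\Pr(|y|>\ell-1)=o(\varepsilon). \tag{17}
$$

### C. The Three Errors

Let $\alpha^*(n)$ indicate an expiry, and let $D^*(n)=T(n-1)-(1-\alpha^*(n))T(n)$. Then $D^*=D_0-(1-\alpha^*)\zeta$ has conditional mean $\lambda$. By optional stopping, $T/\lambda$ is the expected time to the next expiry. Identity (3), applied to $(T,\alpha^*)$, gives

$$
2\,\mathbb ET-1=e_c^*+e_s^*+e_w^* .
$$

Also $\mathbb E[\alpha^*T]=\lambda$, and $T=1+o(1)$ after an expiry. Hence $\mathbb E\alpha^*=(1+o(1))\lambda$ and $\Pr(T=\varepsilon)=\varepsilon\,\mathbb E\alpha^*/\lambda=O(\varepsilon)$.

*Timer error.* Without an expiry, rounding is needed only after an arrival of a stored resource. By (12) and (17),

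$$
e_c^*\le\mathbb E\,\delta(y)+\varepsilon\Pr(T=\varepsilon)+O(\varepsilon^{4/3})\le(a_c+o(1))\varepsilon .
$$

*Steering error.* Put $g(n)=u(\omega y(n))^2$. After an expiry in slot $n$,

$$
(T(n)-1)^2=\frac{\omega^2}{k^2}\big(g(n-1)+o(1)\big).
$$

The level changes with stationary probability $O(\lambda)$, so $\mathbb E|g(n)-g(n-1)|=O(\lambda\omega)$. Now use the stationarity of $g(n)T(n)$ and the identity $T(n)-T(n-1)=\alpha^*(n)T(n)-D^*(n)$. They give

$$
\mathbb E[g(n-1)\alpha^*(n)T(n)]=\lambda\mathbb Eg+O(\lambda\omega).
$$

By (17), $e_s^*=(\omega^2/k^2)(\|\psi'\|_2^2+o(1))=(a_s+o(1))\varepsilon$.

*Waste.* Overflows occur at rate at most $2\lambda\Pr(y>\ell-1)=o(\lambda\varepsilon)$. Since $\alpha^*\ge\alpha$, we have $e_w^*\le1-\mathbb E\alpha/\lambda\le(a_w+o(1))\varepsilon$.

It remains to pass from expiries to actuations. From a state with $y\ge-\ell+1$, the next expiry is an actuation, so $r=T$. From any other state, at most two accepted arrivals restore this condition. An arrival is accepted with probability at least $\lambda/2$ in each slot, so $r\le6$. Therefore

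$$
2\lambda\bar A-1\le2\,\mathbb ET-1+12\Pr(y<-\ell+1)\le(1+o(1))\varepsilon .
$$

Finally, apply the construction with $(1-\theta)\varepsilon$ in place of $\varepsilon$. For $\theta\le1/8$, the rate conditions of Theorem 3 imply those assumed here. The excess is then at most $\varepsilon$ for all small $\varepsilon$. Letting $\varepsilon\to0$ and then $\theta\to0$ in (13) completes the proof. ∎
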